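# The Noise Threshold for Recovering Eigenvectors of Orthogonally Decomposable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin, Rademacher and Voss showed that the hidden basis of an orthogonally decomposable function on $\mathbb R^d$ can be recovered from an arbitrarily perturbed gradient, provided the perturbation is polynomially small. We determine how small it has to be. Suppose that the basis is complete and that the contrast functions grow like $|t|^{2+2\delta}$, with $\delta\ge 1/2$. We give a polynomial time algorithm that tolerates perturbations of size $c\,d^{-\delta}$ and makes $\tilde O(d)$ gradient queries. The earlier guarantees were of order $d^{-2\delta-11/2}$ and $\tilde O(d^6)$. Our tolerance is optimal up to a constant factor: at size $Cd^{-\delta}$, every algorithm needs $\exp(\Omega(d^{1/(1+2\delta)}))$ queries. We also find the order of the exponent in the query complexity at every larger noise level up to a constant. The algorithm applies to the whole class considered by Belkin, Rademacher and Voss, including partial bases and contrasts with different growth rates.

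## 1. Introduction

By the Davis–Kahan theorem, the eigenvectors of a symmetric matrix survive any perturbation that is small compared with the spectral gap. Belkin, Rademacher and Voss [4] obtained a nonlinear counterpart for *orthogonally decomposable* (odeco) functions

$$F(u)=\sum_{i=1}^m g_i(\langle u,e_i\rangle).$$

Here both the orthonormal vectors $e_1,\dots,e_m\in\mathbb R^d$ and the contrast functions $g_i$ are unknown. Such functions occur in independent component analysis (ICA), spectral clustering and mixture learning. The main theorem of [4] concerns an oracle for $\nabla F$ whose error is arbitrary but has norm at most $\epsilon$. Under a quantitative convexity condition, the iteration $u\mapsto\nabla F(u)/\|\nabla F(u)\|$, combined with random jumps, finds every $\pm e_i$ to within $O(\epsilon)$.

That accuracy is independent of the dimension, but the admissible $\epsilon$ is not. For the quartic contrasts of ICA it has order $d^{-15/2}$. We show that the correct order is $d^{-1}$, and that nearly linearly many queries suffice all the way up to it. The table compares the results for a complete basis and contrasts of growth $|t|^{2+2\delta}$, $\delta\ge1/2$.

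| | [4] | This paper |
|---|---|---|
| Tolerated noise | $d^{-2\delta-11/2}$ | $d^{-\delta}$, optimal |
| For cubic contrasts | $d^{-13/2}$ | $d^{-1/2}$ |
| For quartic contrasts | $d^{-15/2}$ | $d^{-1}$ |
| Gradient queries | $\tilde O(d^6)$ | $\tilde O(d)$ |
| Error per vector | $O(\epsilon)$ | $O(\epsilon)$ |
| Queries for $Cd^{-\delta}\le\epsilon\le c$ | not covered | $\exp\Theta(d\,\epsilon^{2/(1+2\delta)})$ |

At the threshold, the error is a fixed fraction of the gradient at a typical point. It can therefore erase a fixed fraction of the coordinates, including the largest ones, on which gradient iteration relies. We work instead with smoothed Hessians. Bessel's inequality bounds their error in Frobenius norm, so most basis vectors are only mildly affected. We recover a fixed fraction of the basis and pass to the orthogonal complement, where the remaining vectors are harder to hide.

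**Organization of the paper.** Section 2 states the results and relates them to earlier work. Section 3 refines and tests a candidate vector. Section 4 analyzes the smoothed Hessians, and Section 5 uses them to prove the main theorem. Section 6 treats noise above the threshold, and Section 7 proves the lower bounds. Standard facts, labelled (F1)–(F5), are collected in Appendix A.

## 2. Problem description and main results

We use the model of [4, Section 6]. Let $d\ge2$, $1\le m\le d$, $\alpha\ge\beta>0$ and $\delta\ge\gamma>0$.

**Definition 2.1.** The odeco function $F$ is *$(\alpha,\beta,\gamma,\delta)$-robust* if each $g_i\in C^2[-1,1]$ is even or odd, and $h_i(x):=g_i(\sqrt x)$ satisfies $h_i(0)=h_i'(0^+)=0$ and

$$\beta x^{\delta-1}\le |h_i''(x)|\le\alpha x^{\gamma-1}\qquad(0<x\le1).$$

An *$\epsilon$-oracle* is a Borel map on the closed unit ball that is everywhere within $\epsilon$ of $\nabla F$. For unit vectors put $\operatorname{dist}(u,v)=\min\|u\pm v\|$. A list of $m$ unit vectors is an *$s$-recovery* if, after reordering, its $i$th member is within distance $s$ of $e_i$ for every $i$.

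Algorithms know the numerical parameters of the model. They may use real arithmetic, Gaussian samples and symmetric eigendecompositions. We write

$$\theta=\frac{\delta\epsilon}{2\beta},\qquad \kappa=\frac{\alpha\delta}{\beta\gamma},\qquad q=1+2\delta,\qquad n=d-m+1 .$$

The letters $a,A$ denote positive numbers depending only on $\gamma,\delta$. The letters $c,C$, and the word *constant*, denote numbers depending only on $\kappa,\gamma,\delta$ that lie between $(2\kappa)^{-A}$ and $(2\kappa)^A$. All of these may change from line to line. Throughout, $\epsilon>0$ and $0<p\le1/2$.

### 2.1. Summary of the results

The threshold is

$$\theta_*=\min\{d^{-1/2},\ d^{-\delta},\ n^{-q/2}\}.$$

**Theorem 2.2 (recovery up to the threshold).** Let $F$ be $(\alpha,\beta,\gamma,\delta)$-robust and let $\theta\le c\,\theta_*$. Given any $\epsilon$-oracle, Algorithm 3 returns a $(2\delta\epsilon/\beta)$-recovery with probability at least $1-p$. It makes at most

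$$C\,d\log(d/p)\,\big[d^{2(\delta-\gamma)}\log(d/p)+\log\log(1/\theta)\big]$$

queries. Its remaining work consists of $Cd^{3/2}\log^2(d/p)$ eigendecompositions of $d\times d$ matrices and polynomially many arithmetic operations.

**Theorem 2.3 (lower bounds).** Let $\theta\le1$. Suppose that a randomized algorithm returns a $\frac12$-recovery with probability at least $\frac12$, for every $(\beta,\beta,\delta,\delta)$-robust $F$ and every $\epsilon$-oracle. Then its worst-case number of queries is at least

1. $a\exp(a\,d\,\theta^{2/q})$, if $\theta\ge Ad^{-\delta}$;
2. $a\exp(a\,n\,\theta^{2/q})$, if $\theta\ge An^{-q/2}$;
3. $a\exp(a\,d\,\theta^{2})$, if $\theta\ge Ad^{-1/2}$, $\delta<1/2$ and $n\ge d^{1-2\delta}$.

These hard instances are also $(\alpha,\beta,\gamma,\delta)$-robust for all $\alpha\ge\beta$ and $\gamma\le\delta$.

**Theorem 2.4 (recovery above the threshold).** Let $F$ be $(\alpha,\beta,\delta,\delta)$-robust and let $\theta\le c$. Put $N_*=n$ if $\theta\le c\,d^{-\max(\delta,1/2)}$, and $N_*=d$ otherwise. Given any $\epsilon$-oracle, a $(2\delta\epsilon/\beta)$-recovery can be found with probability at least $1-p$ using

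$$d^{C}\exp\big(CN_*\theta^{2/q}\big)\log^2(1/p)\log\log(1/\theta)$$

queries and operations.

We draw four conclusions.

1. The theorem of [4] requires $\theta\le c\,d^{-1-\delta}m^{-(\delta/\gamma)(2\delta-\gamma+9/2)}$. Since $\theta_*\ge d^{-1/2-\delta}$, Theorem 2.2 improves the dimension dependence for all $m,\gamma,\delta$. For $\gamma=\delta$ it also reduces the number of queries from $\tilde O(dm^5)$ to $\tilde O(d)$. Both results depend polynomially on $\kappa$. We have optimized neither this dependence nor the arithmetic cost.
2. If $\delta\ge1/2$ and $n^{q/2}\le d^\delta$, in particular if $m=d$, the tolerance is optimal up to a constant factor. It is optimal among polynomial-query algorithms up to a factor $O((\log d)^{q/2})$ whenever $n\ge d^{1-2\delta}$. The latter condition is automatic for $\delta\ge1/2$.
3. If $\gamma=\delta\ge1/2$, the logarithm is determined as well. For every $m$, the largest $\theta$ compatible with polynomially many queries has order $\min\{d^{-\delta},((\log d)/n)^{q/2}\}$.
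4. If $\delta<1/2$ and $n<d^{1-2\delta}$, our upper and lower bounds need not match. We leave the threshold in that range open.

### 2.2. Connections to earlier work

To our knowledge, [4] gives the best previous guarantee for this class under arbitrary oracle error.

**Orthogonal tensor decompositions.** An odeco tensor of order $s$ corresponds to $\gamma=\delta=(s-2)/2$. For $s=3$, the power method analyses in [1, 16] tolerate unstructured error of order $1/d$. When the perturbation is itself a tensor, flattening and sum-of-squares methods do better [10, 11, 15], and dimension-free perturbation bounds are known [2]. Those results use the polynomial form of the error. We claim no improvement in that narrower model, and Theorem 2.3 does not apply to it.

We borrow two ideas from this literature. Section 5 uses the analysis of a Gaussian combination of norm-bounded matrices due to Ma, Shi and Steurer [10] and Schramm and Steurer [11]; the latter also use spectral truncation and a Frobenius error budget. Section 6 follows the restart strategy of [1].

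**Hessian methods.** Estimating Hessians by Gaussian integration by parts goes back at least to K.-C. Li [8]. Hessians at random points are used to identify hidden directions in [3, 6]. The additional difficulty here is that the error is a fixed fraction of the signal, while the diagonal entries can differ by powers of $d$.

**Optimization with inexact oracles.** Jin, Liu, Ge and Jordan [7] combine Gaussian smoothing with a nearly matching lower bound for finding approximate local minima. As in [7, 12], our lower bounds use an oracle that gives a fixed answer whenever its error budget permits.

### 2.3. Normalization

Complete the $e_i$ to an orthonormal basis of $\mathbb R^d$ and write $u_j=\langle u,e_j\rangle$. Multiply $F$ and the oracle by $\delta/(2\beta)$. The resulting oracle $\mathcal O$ has error at most $\theta$, and the target accuracy is $4\theta$.

Put $\varphi_i=g_i'$, with $\varphi_j=0$ for $j>m$. For $i\le m$, the function $\varphi_i(t)$ equals $\pm t\rho_i(|t|)$ or $\pm|t|\rho_i(|t|)$, where $\rho_i(t)=2|h_i'(t^2)|$. Definition 2.1 becomes

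$$\rho_i(0)=0,\qquad 2\delta t^{2\delta-1}\le\rho_i'(t)\le2\gamma\kappa t^{2\gamma-1}\quad(0<t\le1).\tag{2.1}$$

Hence $t^{2\delta}\le\rho_i(t)\le\kappa t^{2\gamma}$ on $[0,1]$. Extend $\varphi_i$ to $\mathbb R$ by setting $\rho_i(t)=\rho_i(1)$ for $t>1$, and set $\mathcal O=0$ outside the unit ball. With $\Lambda=(1+2\gamma)\kappa$, we have

$$|\varphi_i'(t)|\le\Lambda\min(1,|t|^{2\gamma})\ \text{ a.e.},\qquad \|\mathcal O(u)-\nabla F(u)\|\le\theta+\kappa\|u\|\mathbf 1_{\|u\|>1}.\tag{2.2}$$

Finally, fix a constant $r\le1/10$ such that

$$\kappa(2r)^{2\gamma}\le\tfrac14,\qquad(1-r^2/2)^q\ge\tfrac34 .\tag{2.3}$$

In Sections 3–6 we may assume $\theta\le r/4$.

## 3. Gradient iteration near a basis vector

A *step* replaces $u$ by $\mathcal O(u)/\|\mathcal O(u)\|$, and leaves $u$ unchanged if $\mathcal O(u)=0$. We first record the superlinear local convergence found in [4]. Let $J=\lceil\log_{1+2\gamma}\log_2(1/\theta)\rceil$.

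**Lemma 3.1.** If $\operatorname{dist}(u,e_i)\le r$ with $i\le m$, then $\|\mathcal O(u)\|\ge1/2$, and $J$ steps bring $u$ within distance $4\theta$ of $e_i$.

*Proof.* Let $t=\operatorname{dist}(u,e_i)$. The $i$th coordinate of $\mathcal O(u)$ has magnitude at least $(1-t^2/2)^q-\theta\ge1/2$. The other coordinates have total norm at most $\kappa t^{1+2\gamma}+\theta$. Distance is at most the tangent of the angle, so the next distance is at most

$$2\kappa t^{1+2\gamma}+2\theta\le\max\{2r(t/2r)^{1+2\gamma},\,4\theta\}.$$

By induction, the distance after $j$ steps is at most $\max\{2r\cdot2^{-(1+2\gamma)^j},4\theta\}$. ∎

The iteration has other fixed points, at which the noise can hold it. We detect them by an additivity test in the spirit of [5].

> **Algorithm 1: Certify$(u,p')$.**
> 1. Apply $J$ steps to $u$. Reject if $\|\mathcal O(u)\|<1/2$.
> 2. Repeat $\lceil Ae^{Cd\theta^2}\log(1/p')\rceil$ times: draw a uniform unit vector $w\perp u$, and reject if
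> $$\|\mathcal O(\tfrac{u+w}2)-\mathcal O(\tfrac u2)-\mathcal O(\tfrac w2)\|>11\Lambda\theta.$$
> 3. Apply $J$ more steps and return the result.

We say that Certify *errs* if it returns a vector at distance more than $4\theta$ from all of $e_1,\dots,e_m$.

**Proposition 3.2.** Let $\theta\le c$. On any input, Certify errs with probability at most $p'$. On an input within distance $r$ of $e_i$, $i\le m$, it always returns a vector within distance $4\theta$ of $e_i$.

*Proof.* We begin with the second statement. After line 1, $\|u-e\|\le4\theta$ for one of $e=\pm e_i$. Thus $w'=w-\langle w,e\rangle e$ satisfies $\|w-w'\|\le4\theta$. The vectors $e$ and $w'$ have disjoint supports in the hidden basis, so

$$\nabla F(\tfrac{e+w'}2)=\nabla F(\tfrac e2)+\nabla F(\tfrac{w'}2).$$

Since $\nabla F$ is $\Lambda$-Lipschitz, the tested quantity is at most $8\Lambda\theta+3\theta\le11\Lambda\theta$. Lemma 3.1 completes this part.

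By the same lemma, an error can occur only if the vector $u$ entering line 2 is at distance more than $r$ from all of $e_1,\dots,e_m$. For such a vector,

$$\tfrac14\le\|\nabla F(u)\|\le\kappa\max_{i\le m}|u_i|^{2\gamma},$$

so some $i\le m$ has $|u_i|\ge2r$. The projection of $e_i$ onto $u^\perp$ has length at least $r/2$. Let $0<t\le1/2$. By (F2), with probability at least $ae^{-4dt^2}$, the coordinate $w_i$ has the sign of $u_i$ and $|w_i|\ge rt/2$.

For $b,b'>0$ with $b+b'\le1$, (2.1) gives

$$(b+b')\rho_i(b+b')-b\rho_i(b)-b'\rho_i(b')\ge(1-4^{-\delta})\min(b,b')\,(b+b')^{2\delta}.$$

Take $b=|u_i|/2$ and $b'=|w_i|/2$. On the event above, the tested quantity is at least $(1-4^{-\delta})r^qt/4-3\theta$. This exceeds $11\Lambda\theta$ for a suitable $t=C\theta$, and $t\le1/2$ because $\theta\le c$. The repetitions in line 2 therefore reject with probability at least $1-p'$. ∎

## 4. Smoothed Hessians under a perturbation

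In this section we turn the oracle into a source of random matrices that are nearly diagonal in the hidden basis. Their diagonal entries are close to random signs on the undiscovered vectors and close to zero elsewhere.

Call a list $(\mu_j)_{j\in S}$, $S\subset[m]$, *valid* if $\operatorname{dist}(\mu_j,e_j)\le4\theta$ for all $j\in S$. Fix a valid list, and put

$$T=[m]\setminus S,\qquad k=|T|,\qquad N=d-|S|=n-1+k.$$

Let $P$ be the orthogonal projection onto the complement of the $\mu_j$, and $Q$ the one onto $\operatorname{span}\{e_j:j\notin S\}$. If $4\theta\sqrt d<1$, the $\mu_j$ are linearly independent and both projections have rank $N$. Then $\|P-Q\|_F^2=2\sum_{j\in S}\|Pe_j\|^2$, and so

$$\|Pe_j\|\le4\theta\quad(j\in S),\qquad\Delta:=\|P-Q\|_F\le6\theta\sqrt d.\tag{4.1}$$

Set $\eta=10^{-6}r^2$ and $\zeta=\eta/20$. For constants $\tau_0,\sigma_0$ chosen below, with $3\sigma_0^2\le1/4$, let

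$$\sigma=\sigma_0/\sqrt N,\qquad\tau=\tau_0\sigma^{2\delta},\qquad L=\lceil CN^{1+2(\delta-\gamma)}\rceil,\qquad f(t)=\frac t{\max(|t|,\tau)}.$$

We apply $f$ to a symmetric matrix through its eigenvalues.

> **Algorithm 2: SignMatrix$(P)$.** All draws are independent.
> 1. Draw $x,x'\sim\mathcal N(0,\zeta^2\sigma^2P)$.
> 2. For $l\le L$, draw $z_l\sim\mathcal N(0,P)$ and $z_l'\sim\mathcal N(0,I)$. Set $y_l=\sigma z_l+\sigma_0d^{-1/2}z_l'$.
> 3. Form $H=\frac1{L\sigma}\sum_l P\,[\mathcal O(x+y_l)-\mathcal O(x'+y_l)]\,z_l^{\mathsf T}$.
> 4. Return $B=f\big((H+H^{\mathsf T})/2\big)$.

The extra smoothing by $z_l'$ keeps the contrasts already found from overwhelming the others. Clearly $\|B\|\le1$.

**Proposition 4.1.** Suppose that $k\ge1$ and

$$\theta\le c\,d^{-\max(\delta,1/2)},\qquad\theta\le c\sqrt k\,N^{-q/2}.\tag{4.2}$$

There are random signs $\xi_i$, $i\in T$, defined jointly with $B$, such that the matrices $\Xi=\sum_{i\in T}\xi_ie_ie_i^{\mathsf T}$ and $\Gamma=(\mathbb E\,\xi_i\xi_j)_{i,j\in T}$ satisfy

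$$\mathbb E\|B-\Xi\|_F^2\le\eta^2k,\qquad\|\Gamma-I\|_F\le\eta .$$

The proof rests on two lemmas. The first shows that smoothing preserves the nonlinearity of a contrast. The second shows that $f$ is stable even on matrices with eigenvalues far larger than $\tau$.

### 4.1. Smoothing and truncation

**Lemma 4.2.** Let $i\le m$, $0<s\le1$ and $\psi(x)=\mathbb E\,\varphi_i'(x+sZ)$, where $Z$ is standard normal. Then $\psi$ is $(\Lambda/s)$-Lipschitz, and

$$|\psi(x)-\psi(x')|\ge a\,s^{2\delta-2}|x^2-x'^2|\qquad(|x|,|x'|\le s).$$

*Proof.* The first claim follows from $\psi'(x)=s^{-1}\mathbb E[Z\varphi_i'(x+sZ)]$.

For the second, write $\varphi_i=\pm\int_0^1\chi_b\,\rho_i'(b)\,db$. Here $\chi_b(t)=t\mathbf 1_{|t|>b}$ if $\varphi_i$ is odd, and $\chi_b(t)=|t|\mathbf 1_{|t|>b}$ if it is even. We may take the sign to be positive. The expression $\psi'(x)=s^{-2}\mathbb E[(Z^2-1)\varphi_i(x+sZ)]$ is linear in $\varphi_i$, so Fubini's theorem lets us treat each $\chi_b$ separately.

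First take $s=1$ and any $b>0$, and let $\mathsf n$ be the normal density. The second derivative of $\mathbb E[(x+Z)\mathbf 1_{x+Z>b}]$ in $x$ is $(1+b^2-bx)\,\mathsf n(b-x)$. Hence

$$\frac{d^2}{dx^2}\mathbb E\chi_b(x+Z)=2\,\mathsf n(b)\,e^{-x^2/2}\cdot\begin{cases}(1+b^2)\sinh bx-bx\cosh bx&\text{(odd case)},\\(1+b^2)\cosh bx-bx\sinh bx&\text{(even case)}.\end{cases}$$

For $y\ge0$ we have $y\cosh y-\sinh y=\int_0^yv\sinh v\,dv\le\frac12y^2\sinh y$, and $y\sinh y\le y^2\cosh y$. So the first expression in the brace is at least $b^3x/2$ on $[0,1]$, and the second is at least $1$ on $[-1,1]$.

For general $s$, replace $(b,x)$ by $(b/s,x/s)$ and multiply by $1/s$. On the ranges just considered, every $b$ contributes a nonnegative amount. Keep only $b\in[s/2,s]$, for which $\int\rho_i'\ge(1-4^{-\delta})s^{2\delta}$. In the odd case, $\psi$ is even and $\psi'(x)\ge as^{2\delta-2}x$ on $[0,s]$. In the even case, $\psi'\ge as^{2\delta-1}$ on $[-s,s]$. Integration gives the claim in both cases. ∎

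The second inequality below adapts the multiplicative perturbation argument of R.-C. Li [9].

**Lemma 4.3.** For symmetric $M,D$ and invertible $X$,

$$\|f(M)-f(D)\|_F\le\|M-D\|_F/\tau,$$
$$\|f(XDX^{\mathsf T})-f(D)\|_F\le2\|X-I\|_F+2\|X^{-1}-I\|_F.$$

*Proof.* Let $(\lambda,u)$ and $(\nu,v)$ range over orthonormal eigensystems of $M$ and $D$. Then

$$u^{\mathsf T}(f(M)-f(D))v=(f(\lambda)-f(\nu))\,u^{\mathsf T}v.$$

The first inequality follows because $f$ is $1/\tau$-Lipschitz.

If $M=XDX^{\mathsf T}$, then $MX^{-\mathsf T}=XD$, so

$$(\lambda-\nu)\,u^{\mathsf T}v=\lambda\,u^{\mathsf T}(I-X^{-\mathsf T})v+\nu\,u^{\mathsf T}(X-I)v.$$

Moreover $|f(\lambda)-f(\nu)|\max(|\lambda|,|\nu|)\le2|\lambda-\nu|$. To check this, assume by symmetry that $\lambda\ge|\nu|$. It is clear if $\lambda\le\tau$ or $\nu\le0$. Otherwise $f(\lambda)=1\ge f(\nu)\ge\nu/\lambda$, which suffices. Thus each entry of $f(M)-f(D)$ is at most $2|u^{\mathsf T}(I-X^{-\mathsf T})v|+2|u^{\mathsf T}(X-I)v|$ in magnitude. Take the $\ell_2$ norm over $u,v$. ∎

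### 4.2. Proof of Proposition 4.1

For a random matrix write $\|M\|_{L^2}=(\mathbb E\|M\|_F^2)^{1/2}$. Let $(y,z)$ be a copy of $(y_l,z_l)$; subscripts $i,j$ now denote hidden coordinates. We choose $\tau_0$ first, then $\sigma_0$, and then $c$ and the constant in $L$. By (4.1) and (4.2), we may assume $\Delta\le\zeta$.

The variance $s_j^2$ of $y_j$ is $\sigma^2\|Pe_j\|^2+\sigma_0^2/d$. It lies between $\sigma_0^2/d$ and $2\sigma^2$. For $i\in T$ we have $\|Pe_i\|\ge0.9$, and hence $s_i\ge0.9\sigma$. Define

$$\psi_j(t)=\mathbb E\varphi_j'(t+s_jZ),\qquad D_j=\psi_j(x_j)-\psi_j(x_j').$$

Let $D_T=\sum_{j\in T}D_je_je_j^{\mathsf T}$, and define $D_S$ likewise.

**1. The signs.** For $i\in T$ put $\xi_i=\operatorname{sign}D_i$. The function $\psi_i$ is analytic and nonconstant, so $D_i\ne0$ almost surely. Exchanging $x$ and $x'$ shows that $\mathbb E\xi_i=0$. By (F3), for $i\ne j$,

$$|\Gamma_{ij}|\le\frac{|\langle e_i,Pe_j\rangle|}{\|Pe_i\|\|Pe_j\|}\le2|\langle e_i,(P-Q)e_j\rangle|.$$

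Therefore $\|\Gamma-I\|_F\le2\Delta\le\eta$.

The standard deviation $v$ of $x_i$ lies in $[\zeta\sigma/2,\zeta s_i]$. So $|x_i|,|x_i'|\le s_i$ except with probability $2\zeta^2$. Also $x_i^2-x_i'^2=2v^2ZZ'$ for independent standard normals $Z,Z'$, and $\mathbb P(|ZZ'|<\zeta^4)\le2\zeta^2$. Lemma 4.2 now gives $\mathbb P(|D_i|<\tau)\le4\zeta^2$ for a suitable $\tau_0=a\zeta^6$. Consequently,

$$\|f(D_T)-\Xi\|_{L^2}\le2\zeta\sqrt k.\tag{4.3}$$

**2. The oracle error.** The Gaussian vector $x+y$ has covariance at most $3\sigma^2I$, and $\mathbb E\|x+y\|^2\le3\sigma_0^2\le1/4$. By (F1) it leaves the unit ball with probability at most $e^{-1/(24\sigma^2)}$. By (2.2) and the Cauchy–Schwarz inequality,

$$\big(\mathbb E\|(\mathcal O-\nabla F)(x+y)\|^4\big)^{1/4}\le\theta+A\kappa\sigma^{2+2\delta}\le\zeta\sigma\tau\sqrt k.\tag{4.4}$$

The last inequality holds once $\sigma_0\le\zeta\tau_0/(2A\kappa)$ and $c\le\zeta\tau_0\sigma_0^q/2$.

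Let $\bar H=\mathbb E[H\mid x,x']$. Gaussian integration by parts gives $\mathbb E[\varphi_j(x_j+y_j)z\mid x]=\sigma\psi_j(x_j)Pe_j$. So the exact gradient contributes $P(D_T+D_S)P$ to $\bar H$.

The coordinates of $z$ in an orthonormal basis of the range of $P$ are orthonormal random variables. Bessel's inequality therefore gives $\|\mathbb E[Yz^{\mathsf T}]\|_F^2\le\mathbb E\|Y\|^2$ for every random vector $Y$. Apply this to the oracle errors, conditionally on $x,x'$, and use (4.4):

$$\|\bar H-P(D_T+D_S)P\|_{L^2}\le2\zeta\tau\sqrt k.\tag{4.5}$$

**3. The sampling error.** By (2.2),

$$|\varphi_j(x_j+y_j)-\varphi_j(x_j'+y_j)|\le\Lambda(|x_j|+|x_j'|+|y_j|)^{2\gamma}|x_j-x_j'|.$$

The right side has $L^4$ norm at most $C\sigma^{1+2\gamma}\|Pe_j\|$. Also $\sum_{j\le m}\|Pe_j\|^2\le2k$ by (4.1). Minkowski's inequality, (4.4) and $\gamma\le\delta$ show that $\|\mathcal O(x+y)-\mathcal O(x'+y)\|$ has $L^4$ norm at most $C\sqrt k\,\sigma^{1+2\gamma}$.

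The summands of $H$ are independent given $x,x'$, and $\mathbb E\|z\|^4\le3N^2$. By the choice of $L$,

$$\|H-\bar H\|_{L^2}^2\le CNk\sigma^{4\gamma}/L\le\zeta^2\tau^2k.\tag{4.6}$$

**4. The vectors already found.** For $j\in S$, Lemma 4.2 and (4.1) give

$$\mathbb ED_j^2\le\frac{\Lambda^2d}{\sigma_0^2}\,\mathbb E(x_j-x_j')^2\le\frac{32\Lambda^2d\theta^2}N.$$

The first condition in (4.2) implies $d\theta^2\le c^2N^{1/2-\delta}$. This is immediate for $\delta\le1/2$, and follows from $d^{1-2\delta}\le N^{1/2-\delta}$ for $\delta>1/2$. Hence, for $c$ small enough,

$$\|PD_SP\|_{L^2}\le\Big(\sum_{j\in S}\mathbb ED_j^2\,\|Pe_j\|^2\Big)^{1/2}\le\frac{23\Lambda d\theta^2}{\sqrt N}\le\zeta\tau.\tag{4.7}$$

**5. Truncation.** Symmetrization does not increase the Frobenius distance to a symmetric matrix. So (4.5)–(4.7) and Lemma 4.3 give $\|B-f(PD_TP)\|_{L^2}\le4\zeta\sqrt k$.

Put $X=I-(I-P)Q$. Then $PD_TP=XD_TX^{\mathsf T}$, $\|X-I\|_F\le\Delta$ and $\|X^{-1}-I\|_F\le2\Delta$. Lemma 4.3 gives $\|f(PD_TP)-f(D_T)\|_F\le6\zeta$. Together with (4.3), this yields $\|B-\Xi\|_{L^2}\le12\zeta\sqrt k\le\eta\sqrt k$. ∎

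## 5. Recovering the hidden basis

Each round of the algorithm draws logarithmically many sign matrices and extracts a long list of candidates from them. Certifying all the candidates would be too expensive. We therefore screen them without using the oracle, so that at most $d$ remain.

> **Algorithm 3: Recover.** Start with an empty list. Repeat $R=\lceil C\log(d/p)\rceil$ times, and then return the list.
> 1. Compute $P$ from the list. If $P=0$, return the list.
> 2. Draw $B_1,\dots,B_K$ independently by SignMatrix$(P)$, where $K=\lceil C\log(2d)\rceil$.
> 3. Repeat $\lceil Ad^{3/2}\log(2d)\rceil$ times: draw $\omega\sim\mathcal N(0,I_K)$, and take as a candidate a unit eigenvector for the largest eigenvalue of $M=K^{-1/2}\sum_t\omega_tB_t$.
> 4. Retain the candidates $u$ for which
> $$\operatorname{res}(u):=\Big(\frac1K\sum_t\min_\pm\|B_tu\pm u\|^2\Big)^{1/2}\le r/8 .$$
> 5. Set $U=\{0\}$ and scan the retained candidates. Whenever the projection of $u$ onto $U$ has norm at most $r/100$, *select* $u$ and replace $U$ by $U+\mathbb Ru$.
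> 6. Run Certify$(u,p/(2dR))$ on each selected $u$. Append a returned vector to the list if its inner product with every listed vector has magnitude below $1/2$.

The selected vectors are linearly independent, so there are at most $d$ of them. Until Certify errs, the list stays valid, and line 6 discards only duplicates.

**Proposition 5.1.** Suppose that a round starts with a valid list, $k\ge1$, and (4.2) holds. With probability at least $1/2$, there are at least $10^{-5}r^2k$ indices $i\in T$ for which some selected vector is within distance $r$ of $e_i$.

*Proof.* Let $\xi_{ti}$ and $\Xi_t$ accompany $B_t$ as in Proposition 4.1. Put

$$E_t=B_t-\Xi_t,\qquad W=\frac1K\sum_tE_t^2,\qquad\bar B_i=\frac1K\sum_t\xi_{ti}B_t.$$

Note that $\|W\|\le4$. By Markov's inequality, (F4) and a union bound, the following hold with probability at least $0.8$, simultaneously for all $i\in T$ and $j\in T\setminus\{i\}$:

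$$\operatorname{tr}W\le10\eta^2k,\qquad\|\bar B_i-\mathbb E[\xi_{1i}B_1]\|\le\eta,\qquad\frac1K\sum_t\xi_{ti}\xi_{tj}\le\frac12.\tag{5.1}$$

Fix an outcome satisfying (5.1).

Call $i\in T$ *good* if $\|\mathbb E[\xi_{1i}E_1]\|_F\le5\eta$ and $e_i^{\mathsf T}We_i\le100\eta^2$. Bessel's inequality for a system with Gram matrix $\Gamma$ gives

$$\sum_{i\in T}\|\mathbb E[\xi_{1i}E_1]\|_F^2\le\|\Gamma\|\,\mathbb E\|E_1\|_F^2\le2\eta^2k.$$

Together with the trace bound, this shows that at least $0.8k$ indices are good. Since $\mathbb E[\xi_{1i}\Xi_1]=\sum_j\Gamma_{ij}e_je_j^{\mathsf T}$, every good $i$ satisfies

$$\|\bar B_i-e_ie_i^{\mathsf T}\|\le7\eta.\tag{5.2}$$

**Claim 1.** With probability at least $0.9$ over line 3, every good $i$ has a retained candidate within distance $500\eta$ of $e_i$.

*Proof of claim.* Fix a good $i$. Let $Z$ be the component of $\omega$ along the unit vector $K^{-1/2}(\xi_{ti})_t$, and let $\omega'$ be the orthogonal remainder. Then $M=Z\bar B_i+M'$, where $M'=K^{-1/2}\sum_t\omega_t'B_t$ is independent of $Z$.

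We have $\mathbb EM'^2=K^{-1}\sum_tB_t^2-\bar B_i^2\preceq I$. By (F4), $\|M'\|\le\ell:=\sqrt{2\log(8d)}$ with probability at least $3/4$. Since $\sum_t\omega'_t\xi_{ti}=0$, we also have $M'e_i=K^{-1/2}\sum_t\omega_t'E_te_i$. So $\mathbb E\|M'e_i\|^2\le e_i^{\mathsf T}We_i$, and $\|M'e_i\|\le20\eta$ with probability at least $3/4$. By (F2), $Z\ge1.2\ell$ with probability at least $ad^{-3/2}$. All three events therefore occur together with probability at least $ad^{-3/2}/2$.

When they do, $Z\ge2$. With $\Pi=I-e_ie_i^{\mathsf T}$, (5.2) gives

$$\big\|M/Z-(e_ie_i^{\mathsf T}+\Pi M'\Pi/Z)\big\|\le7\eta+40\eta/Z\le27\eta.$$

The matrix in parentheses has top eigenvector $e_i$ and gap at least $1/6$. By (F5), the candidate is within distance $500\eta$ of $e_i$.

The function $\operatorname{res}$ is even and $2$-Lipschitz, and $\operatorname{res}(e_i)\le10\eta$. So the candidate has residual at most $1010\eta\le r/8$ and is retained. The number of repetitions and a union bound over $i$ finish the proof. △

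**Claim 2.** If $u$ is retained and $\|W^{1/2}u\|\le r/8$, then $\operatorname{dist}(u,e_i)\le r$ for some $i\in T$.

*Proof of claim.* Choose signs $s_t$ minimizing $\|B_tu-s_tu\|$. Put $b_j=(K^{-1}\sum_t(\xi_{tj}-s_t)^2)^{1/2}$, with $\xi_{tj}=0$ for $j\notin T$. By the triangle inequality,

$$\sum_{j=1}^d b_j^2u_j^2=\frac1K\sum_t\|\Xi_tu-s_tu\|^2\le r^2/16.$$

For $j\notin T$ we have $b_j=1$. For distinct $i,j\in T$, (5.1) gives $b_i+b_j\ge1$. Thus at most one index $i$ has $b_i<1/2$, and it lies in $T$. The display forces such an index to exist, and gives $\sum_{j\ne i}u_j^2\le r^2/4$. △

Assume that the event of Claim 1 occurs, and let $P_U$ project onto the final space $U$. Every retained candidate $u$, selected or not, has $\|P_Uu\|>r/100$. So every good $i$ has $\|P_Ue_i\|\ge r/100-500\eta\ge r/200$. The number of selected vectors is therefore

$$\dim U\ge0.8k\,(r/200)^2=2\cdot10^{-5}r^2k.$$

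Call a selected vector *false* if it is at distance more than $r$ from every $e_i$, $i\in T$. Gram–Schmidt orthonormalization, in the order of selection, moves each selected vector by at most $r/50$. By Claim 2, it turns a false vector into a vector $v$ with $\|W^{1/2}v\|\ge r/8-2r/50\ge r/12$. The number of false vectors is thus at most $144\operatorname{tr}W/r^2\le10^{-5}r^2k$.

The remaining selected vectors have pairwise inner products of magnitude at most $r/100$. They are therefore close to distinct $e_i$, which proves the proposition. ∎

**Corollary 5.2.** Let $\theta\le c\,d^{-\max(\delta,1/2)}$. With probability at least $1-p$, Algorithm 3 returns a valid list with $k<n$. If also $\theta\le c\,n^{-q/2}$, the same holds with $k=0$.

*Proof.* Let $k_0=n$ in the first case and $k_0=1$ in the second. If $k\ge n$, then $N\le2k$ and $\sqrt kN^{-q/2}\ge d^{-\delta}/\sqrt2$. If $1\le k<n$, then $\sqrt kN^{-q/2}\ge(2n)^{-q/2}$. So (4.2) holds whenever $k\ge k_0$.

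Let $Y=k$ as long as $k\ge k_0$ and Certify has not erred, and let $Y=0$ afterwards. By Propositions 5.1 and 3.2, each round multiplies $\mathbb EY$ by at most $1-5\cdot10^{-6}r^2$. After $R$ rounds, $\mathbb P(Y>0)\le p/2$. There are at most $dR$ calls to Certify, so the probability that one of them errs is at most $p/2$. ∎

*Proof of Theorem 2.2.* Corollary 5.2 gives a recovery with accuracy $4\theta=2\delta\epsilon/\beta$. For $c$ small enough, the factor $e^{Cd\theta^2}$ in Certify is at most $2$. A round then makes at most $2KL+Cd(J+\log(d/p))$ queries and $Cd^{3/2}\log(2d)$ eigendecompositions. Multiply by $R$. ∎

## 6. Gradient iteration above the threshold

With more noise, we wait for a starting point that is unusually well aligned with a basis vector. In this section $\gamma=\delta$. Put $b_0=(8\theta/r)^{1/q}$. Since $\theta\le c$, we may assume $b_0\le1/4$.

**Lemma 6.1.** Let $i\le m$. Suppose that the unit vector $u$ satisfies $|u_i|\ge b_0$, and $|u_j|\le r|u_i|$ for all $j\ne i$. Then $\lceil A\log(2d)\rceil$ steps bring $u$ within distance $r$ of $e_i$.

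*Proof.* Let $b=|u_i|$, $\lambda=\rho_i(b)\ge b^{2\delta}$ and $t=\|u-u_ie_i\|/b$. Then $\theta\le r\lambda b/8$. By (2.3), $|\varphi_j(u_j)|\le\lambda|u_j|/4$ for $j\ne i$. It follows that

$$|\mathcal O_i(u)|\ge\tfrac78\lambda b,\qquad|\mathcal O_j(u)|\le\tfrac38r\lambda b\quad(j\ne i).$$

So a step preserves the second hypothesis. The same bounds show that the new value of $t$ satisfies $t'\le(2t+r)/7$, that is,

$$t'-r/5\le\tfrac27(t-r/5).$$

In particular $t'\le\max(t,r/5)$. Since $b=(1+t^2)^{-1/2}$, the first hypothesis is preserved too. Initially $t\le r\sqrt d$, and the claim follows. ∎

*Proof of Theorem 2.4.* If $\theta\le c\,d^{-\max(\delta,1/2)}$, first run Algorithm 3 with failure probability $p/2$. By Corollary 5.2, it leaves a valid list with $N\le2n$, and we may assume $\Delta\le r/8$. Otherwise start with the empty list, so that $P=I$ and $N=d$. In both cases $N\le2N_*$. If $P=0$ we are done; if not, keep $P$ fixed from now on.

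A *trial* draws $z\sim\mathcal N(0,P)$, applies the steps of Lemma 6.1 to $z/\|z\|$, and calls Certify. New vectors are appended as in Algorithm 3.

Fix $i\in T$ and let $v=Pe_i/\|Pe_i\|$. Then $v_i\ge1/2$, and $|v_j|\le r/4$ for $j\ne i$. Write $z=Zv+z'$, where $Z$ is standard normal and $z'\sim\mathcal N(0,P-vv^{\mathsf T})$ is independent of it. Note that $z_i'=0$.

With probability at least $1/2$, we have both $\|z'\|\le2\sqrt N$ and $\max_j|z'_j|\le\ell=\sqrt{2\log(8d)}$. Suppose that in addition $Z\ge4\ell/r+8b_0\sqrt N$. Then

$$|z_j|\le rZ/2\le rz_i\quad(j\ne i),\qquad\frac{z_i}{\|z\|}\ge\frac{Z/2}{Z+2\sqrt N}\ge b_0.$$

By Lemma 6.1, Proposition 3.2 and (F2), a trial therefore finds $e_i$ with probability at least $\pi=d^{-C}\exp(-CN_*\theta^{2/q})$.

Run $\lceil\pi^{-1}\log(4d/p)\rceil$ trials, dividing an error probability of $p/4$ among the calls to Certify. Some $e_i$ is missed with probability at most $p/4$. Finally, $d\theta^2\le1+N_*\theta^{2/q}$ in both cases, so the cost of Certify is absorbed in the stated bound. ∎

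## 7. Lower bounds for arbitrary perturbations

We give all contrasts the same normalized derivative $\varphi(t)=\operatorname{sign}(t)|t|^q$; the choice $\varphi(t)=|t|^q$ works equally well. Before normalization, such an $F$ is $(\beta,\beta,\delta,\delta)$-robust. Only the basis will be random.

**Lemma 7.1.** Consider a random basis and a fixed Borel map $\Phi$ with the following properties.

1. For each $x$ in the unit ball, $\mathbb P(\|\nabla F(x)-\Phi(x)\|>\theta)\le\pi$.
2. Each fixed list is a $\frac12$-recovery with probability at most $1/4$.

Then an algorithm as in Theorem 2.3 needs at least $1/(4\pi)$ queries.

*Proof.* Let the oracle answer $\Phi(x)$ if this is within $\theta$ of $\nabla F(x)$, and $\nabla F(x)$ otherwise. Suppose that the algorithm makes at most $\nu$ queries. Fix its randomness and run it against $\Phi$, allowing $\nu$ queries. The queries and any output of this run do not depend on the basis. The true run coincides with it except with probability $\nu\pi$. Hence $1/2\le1/4+\nu\pi$. ∎

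### 7.1. Erasing basis vectors

*Proof of Theorem 2.3, parts 1 and 2.* Let $1\le k\le m$ and $N=d-m+k$, and suppose that $\theta\ge A\sqrt kN^{-q/2}$ with $A$ large. Fix $e_1,\dots,e_{m-k}$. Choose the other $k$ vectors as a uniform orthonormal frame in the orthogonal complement. Let $\Phi(x)=\sum_{j\le m-k}\varphi(x_j)e_j$.

For a fixed $x$ in the ball, $\|\nabla F(x)-\Phi(x)\|^{1/q}$ is stochastically dominated by $\|(\omega_1,\dots,\omega_k)\|_{2q}$, where $\omega$ is uniform on $S^{N-1}$. This is a $1$-Lipschitz function of $\omega$. Its mean is at most $(k\,\mathbb E|\omega_1|^{2q})^{1/(2q)}\le\theta^{1/q}/2$. By (F1), property 1 holds with $\pi=2\exp(-aN\theta^{2/q})$.

A fixed list can succeed only if exactly $k$ of its members are at distance more than $1/2$ from all the fixed vectors. One of these $k$ members must have inner product of magnitude at least $7/8$ with $e_m$. By (F1), this has probability at most $4Ne^{-aN}$. Since $\theta\le1$, we have $N\ge A^{2/q}$, so property 2 holds for large $A$.

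Apply Lemma 7.1 with $k=m$ for part 1, and with $k=1$ for part 2. ∎

### 7.2. Reflecting the basis

Noise of order $d^{-1/2}$ permits a second strategy. Moving each visible vector by that amount can turn their orthogonal complement entirely away from a hidden vector.

*Proof of Theorem 2.3, part 3.* Put $m'=m-1$. If $m'<d/2$, then $n>d/2$ and the result follows from part 2. So assume $m'\ge d/2$.

Fix orthonormal vectors $v_1,\dots,v_{m'}$, and let $\Phi(x)=\sum_j\varphi(\langle x,v_j\rangle)v_j$. Let $w$ be a uniform unit vector in their $n$-dimensional orthogonal complement. Let $y=m'^{-1/2}\sum_js_jv_j$, with independent uniform signs $s_j$. The reflection $\Omega=I-(y-w)(y-w)^{\mathsf T}$ exchanges $y$ and $w$. Take $e_j=\Omega v_j$ for $j\le m'$, and $e_m=\Omega w=y$. Then

$$\nabla F(x)=\Omega\,\Phi(\Omega x)+\varphi(\langle y,x\rangle)\,y .$$

Fix $x$ in the ball. The numbers $b_j=\langle x,v_j\rangle$ and $b_j'=\langle\Omega x,v_j\rangle$ differ by $|\langle y-w,x\rangle|/\sqrt{m'}$. Since $2\delta<1$, concavity gives $\sum_j(b_j^2+b_j'^2)^{2\delta}\le2m'^{\,1-2\delta}$. By the mean value theorem,

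$$\|\Phi(\Omega x)-\Phi(x)\|\le3m'^{-\delta}|\langle y-w,x\rangle|.$$

Also $\|(\Omega-I)\Phi(x)\|=\sqrt2\,|\langle y,\Phi(x)\rangle|$. Altogether,

$$\|\nabla F(x)-\Phi(x)\|\le3m'^{-\delta}|\langle w,x\rangle|+4|\langle y,x\rangle|+\sqrt2\,|\langle y,\Phi(x)\rangle|.$$

We have $\|\Phi(x)\|\le1$ and $nm'^{\,2\delta}\ge d/2$. By (F1), each of the three terms exceeds $\theta/3$ with probability at most $4e^{-ad\theta^2}$. This gives property 1.

A fixed list contains a vector within distance $1/2$ of $y$ with probability at most $2de^{-ad}$. This is at most $1/4$, because $\theta\le1$ forces $d\ge A^2$. Lemma 7.1 completes the proof. ∎

## Appendix A. Standard facts

Here $Z$ is standard normal and $\omega$ is uniform on $S^{N-1}$.

**(F1) Concentration** [14, Chapters 2, 3 and 5]. A $1$-Lipschitz function of $\omega$ exceeds its mean by $t$ with probability at most $2e^{-aNt^2}$. For a standard Gaussian vector the bound is $e^{-t^2/2}$. Also $\mathbb E|\omega_1|^{2q}\le AN^{-q}$. For independent uniform signs and $\|b\|\le1$, $\mathbb P(|\sum_j s_jb_j|>t)\le2e^{-t^2/2}$.

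**(F2) Anti-concentration.** For $t\ge0$, $\mathbb P(Z\ge t)\ge ae^{-t^2/2}/(1+t)$. For $0\le t\le1/2$, it follows that $\mathbb P(\omega_1\ge t)\ge ae^{-4Nt^2}$. To see this, normalize a Gaussian vector whose first coordinate is at least $2t\sqrt N$ and whose other coordinates have squared norm at most $2N$.

**(F3) Gebelein's inequality.** Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $G(X)$ and $G'(Y)$ have mean zero and variance one, then $|\mathbb E\,G(X)G'(Y)|\le|\rho|$. Indeed, in the Hermite expansion the terms of degree $j\ge1$ are multiplied by $\rho^j$.

**(F4) Matrix concentration** [13, Theorems 1.2 and 1.3]. Let $X_1,\dots,X_K$ be independent, centered, symmetric $d\times d$ matrices of norm at most $2$. Then $\mathbb P(\|K^{-1}\sum_tX_t\|\ge s)\le2de^{-Ks^2/32}$. If $M$ is a centered Gaussian symmetric matrix with $\mathbb EM^2\preceq I$, then $\mathbb P(\|M\|\ge s)\le2de^{-s^2/2}$.

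**(F5) Davis–Kahan** [17, Corollary 1]. Let a symmetric matrix have top unit eigenvector $e$ and gap $s>0$ between its two largest eigenvalues. After adding a symmetric $E$, every top unit eigenvector $u$ satisfies $\operatorname{dist}(u,e)\le2^{3/2}\|E\|/s$.

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky, Tensor decompositions for learning latent variable models, *J. Mach. Learn. Res.* 15 (2014).
2. A. Auddy and M. Yuan, Perturbation bounds for (nearly) orthogonally decomposable tensors, arXiv:2007.09024.
3. F. A. Ba, O. Melnyk, C. Wald and G. Steidl, Sparse additive function decompositions facing basis transforms, arXiv:2403.15563.
4. M. Belkin, L. Rademacher and J. Voss, Eigenvectors of orthogonally decomposable functions, *SIAM J. Comput.* 47 (2018), 547–615; arXiv:1411.1420.
5. M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *J. Comput. System Sci.* 47 (1993).
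6. M. Fornasier, J. Vybíral and I. Daubechies, Robust and resource efficient identification of shallow neural networks by fewest samples, arXiv:1804.01592.
7. C. Jin, L. T. Liu, R. Ge and M. I. Jordan, On the local minima of the empirical risk, *NeurIPS* 2018.
8. K.-C. Li, On principal Hessian directions for data visualization and dimension reduction, *J. Amer. Statist. Assoc.* 87 (1992).
9. R.-C. Li, Relative perturbation theory II: Eigenspace and singular subspace variations, *SIAM J. Matrix Anal. Appl.* 20 (1998).
10. T. Ma, J. Shi and D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, *FOCS* 2016.
11. T. Schramm and D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, *COLT* 2017.
12. Y. Singer and J. Vondrák, Information-theoretic lower bounds for convex optimization with erroneous oracles, *NeurIPS* 2015.
13. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
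14. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
15. M. Wang and Y. S. Song, Tensor decompositions via two-mode higher-order SVD, *AISTATS* 2017.
16. Y. Wang and A. Anandkumar, Online and differentially-private tensor decomposition, *NeurIPS* 2016.
17. Y. Yu, T. Wang and R. J. Samworth, A useful variant of the Davis–Kahan theorem for statisticians, *Biometrika* 102 (2015).
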